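# LIMITS OF ROBUST IMPROVEMENT IN ESTIMATION OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Stein risk can be saved at a parameter point by an estimator of a $p\times p$ scale matrix that is no worse than the usual estimator under every elliptically contoured distribution (ECD). The dimension and the number of regressors are fixed, and the degrees of freedom $n$ tend to infinity. Robustness removes exactly one of the $p(p+1)/2$ dimensions available for the Stein effect. For $p=2$, the largest fraction of the normal risk that can be saved is asymptotic to $(\log\log n)/(3\log n)$, whereas without robustness its limit is at least $1/3$. If the target is the covariance matrix instead of the scale matrix, the corresponding fraction is asymptotic to $(4/3)\{2/(\pi\log n)\}^{1/2}$. These bounds are attained asymptotically by estimators that dominate the James–Stein estimator exactly.

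## 1. Introduction

Suppose that $\mathbf y=\mathbf A\boldsymbol\beta+\mathbf e$ is observed, where $\mathbf A$ is a known $N\times m$ matrix of rank $m$ and the $N\times p$ error matrix has density

$$|\Sigma|^{-N/2}f(\operatorname{tr}\Sigma^{-1}\mathbf e^t\mathbf e).\tag{1.1}$$

The generator $f$ of this ECD model is unknown. We wish to estimate $\Sigma$ under Stein's loss

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}\hat\Sigma\Sigma^{-1}-\log|\hat\Sigma\Sigma^{-1}|-p .$$

The usual estimator is $S/n$, where $S$ is the residual sum of squares matrix and $n=N-m$.

For normal errors, improvements on $S/n$ were given by James and Stein (1961), Stein (1977), Takemura (1984), Dey and Srinivasan (1985), Perron (1992) and Sheena and Takemura (1992). Kubokawa and Srivastava (1999) proved that the James–Stein estimator improves on $S/n$, and that the Stein–Dey–Srinivasan estimator improves on both, for every $f$ at once. Their approach has been extended to other losses and to singular $S$; see Canu and Fourdrinier (2017) and Haddouche, Fourdrinier and Mezoued (2020). These papers give sufficient conditions for robust improvement. We know of no earlier result on how large a robust improvement can be.

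This paper answers that question for fixed $p$ and $m$ as $n\to\infty$, without restricting the form of the estimator. Put $q=p(p+1)/2$. Let $s_k$ be the largest saving at one point achieved by a minimax estimator of a $k$-variate normal mean. If dominance is required only under normality, the largest saving in normal risk is $\{s_q+o(1)\}/n$. If dominance is required for every $f$, it is $\{s_{q-1}+o(1)\}/n$, and $s_{q-1}<s_q$ (Theorem 1).

The bivariate case is therefore critical: a $2\times2$ covariance matrix has three parameters, but its first-order Stein effect is not robust. We show that the largest robust saving is then asymptotic to

$$\frac{\log\log n}{n\log n}$$

(Theorem 2). By comparison, the Stein–Dey–Srinivasan estimator saves an amount of order $n^{-3/2}$ at $\Sigma=I$. When the target is the covariance matrix of the errors, the displayed rate is also the largest saving that can be guaranteed for all $f$. In that problem a robust estimator can save as much as $4\{2/(\pi\log n)\}^{1/2}/n$ at the normal law, and asymptotically no more (Theorem 3).

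Several ideas are borrowed. Conditioning on the radius is standard for spherical laws [see Cellier, Fourdrinier and Robert (1989)], and the passage to a normal mean problem is the usual local asymptotic one [van der Vaart (1998)]. Lemma 4 adapts the two-dimensional admissibility arguments of Stein (1956) and Brown (1971). Shrinkage of logarithmic eigenvalues goes back to Dey and Srinivasan (1985). The constant in Theorem 2 comes from an extremal theorem of Siegel (1935).

## 2. Main results

In canonical form the data are an $m\times p$ matrix $\mathbf x$ with location $\theta$ and an $n\times p$ matrix $\mathbf z$ with location zero, and $S=\mathbf z^t\mathbf z$. Their density is $|\Sigma|^{-N/2}f(Npt)$, where

$$W=N^{-1}\{(\mathbf x-\theta)^t(\mathbf x-\theta)+S\},\qquad t=p^{-1}\operatorname{tr}\Sigma^{-1}W .$$

Throughout, $p\ge2$ and $m\ge0$ are fixed, $n\to\infty$, and $\lambda=\log n$. The letters $c$ and $C$ denote positive constants free of $n$.

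Let $\mathcal F$ be the set of generators for which $\kappa_f=E_f[t]$ and $E_f|\log t|$ are finite, and let $\mathcal F^*=\{f\in\mathcal F:\kappa_f=1\}$. A row of $\mathbf e$ has covariance matrix $\kappa_f\Sigma$. Estimating this covariance matrix for all $f\in\mathcal F$ is thus the same as estimating $\Sigma$ for all $f\in\mathcal F^*$. Kubokawa and Srivastava (1999) consider both targets. We write $R_f$ for the risk and use the subscript $0$ for the normal generator.

Let $d_i=(n+p+1-2i)^{-1}$. The James–Stein estimator is $\hat\Sigma^{JS}=\mathbf T\operatorname{diag}(d_i)\mathbf T^t$, where $\mathbf T$ is the lower Cholesky factor of $S$. If $S=\mathbf H\operatorname{diag}(l_i)\mathbf H^t$ with $\mathbf H$ orthogonal and $l_1\ge\dots\ge l_p$, the Stein–Dey–Srinivasan estimator is $\mathbf H\operatorname{diag}(d_il_i)\mathbf H^t$. It is known that $R_0(S/n)=q/n+O(n^{-2})$. Moreover, for every $f\in\mathcal F$,

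$$0<R_f(S/n)-R_f(\hat\Sigma^{JS})=\sum_i\log(nd_i)=O(n^{-2});$$

see the proof of Proposition 1 of Kubokawa and Srivastava (1999). The *saving* of an estimator $\hat\Sigma$ at $(\theta,\Sigma)$ is

$$\Delta_f=R_f(\hat\Sigma^{JS})-R_f(\hat\Sigma).$$

Let $\rho=\operatorname{tr}\Sigma^{-1}S/(np)$. By spherical symmetry, $E_f[\rho]=\kappa_f$, and $S/\rho$ is independent of $\rho$ with a law free of $f$. Hence a scale equivariant estimator $\hat\Sigma(S)$ satisfies

$$\Delta_f=\Delta_0\ \text{ for } f\in\mathcal F^*,\qquad \Delta_f=\kappa_f\Delta_0\ \text{ for } f\in\mathcal F\text{ if }|\hat\Sigma|=|\hat\Sigma^{JS}|.\tag{2.1}$$

Let $\mathcal D_0$, $\mathcal D^*$ and $\mathcal D$ be the classes of all estimators $\hat\Sigma(\mathbf x,\mathbf z)$ whose risk never exceeds that of $S/n$ under, respectively, the normal generator, every $f\in\mathcal F^*$, and every $f\in\mathcal F$. Thus $\mathcal D\subset\mathcal D^*\subset\mathcal D_0$. Our objective is to evaluate

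$$M^{N}=\sup_{\mathcal D_0}\Delta_0,\qquad M^{S}=\sup_{\mathcal D}\Delta_0,\qquad M^{C}=\sup_{\mathcal D^*}\Delta_0,\qquad M^{G}=\sup_{\mathcal D^*}\inf_{f\in\mathcal F^*}\Delta_f ,$$

where each supremum also runs over $(\theta,\Sigma)$. The superscripts stand for normal theory, scale matrix, covariance matrix and guaranteed saving. Every estimator constructed below dominates $\hat\Sigma^{JS}$ for the generators concerned. The theorems therefore remain true if $\hat\Sigma^{JS}$ replaces $S/n$ in the definition of the classes.

For $X\sim N_k(\xi,I)$, with density $\phi_k(\cdot-\xi)$, the saving of $X+\psi(X)$ over $X$ under squared error is

$$\gamma_\psi(\xi)=-E_\xi\big[2\psi(X)\cdot(X-\xi)+|\psi(X)|^2\big].$$

Then $s_k=\sup\{\gamma_\psi(0):\gamma_\psi\ge0\text{ on }\mathbb R^k\}$. We have $s_2=0$ by Stein (1956), and $k-2\le s_k\le k$ for $k\ge3$ by James and Stein (1961).

Let $B^\circ=B-p^{-1}(\operatorname{tr}B)I$. We identify the symmetric matrices, under the Frobenius norm, with $\mathbb R^q=\mathbb R^{q-1}\times\mathbb R$ through $B\mapsto(B^\circ,\operatorname{tr}B/\sqrt p)$. Let $Z\sim N(0,1)$. A *weight* is a positive Lipschitz function $w$ on $\mathbb R$, possibly depending on $n$, such that

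$$E[w(Z)]=1,\qquad w\le\lambda^2,\qquad |w'|\le\lambda^2w .$$

For a map $\psi=(\psi^\circ,b):\mathbb R^q\to\mathbb R^q$ and $u,\xi\in\mathbb R^{q-1}$, define

$$\psi_w(u)=E[w(Z)\psi^\circ(u,Z)],\qquad e_w(u)=E[w(Z)|\psi(u,Z)|^2],$$

$$h_w(\xi)=-2\int\psi_w(u)\cdot(u-\xi)\,\phi_{q-1}(u-\xi)\,du .$$

Note that $|\psi_w|^2\le e_w$ and $\gamma_{\psi_w}\le h_w$. The first lemma shows that a robust estimator yields a nearly minimax estimator in dimension $q-1$. All lemmas are proved in the Appendix.

**LEMMA 1.** *Fix an estimator in $\mathcal D_0$ and a parameter point at which its savings are evaluated. There is a map $\psi:\mathbb R^q\to\mathbb R^q$ with $|\psi|\le\lambda$ for which the following hold. The constants do not depend on the estimator, the point or the weight.*

(a) *$\gamma_\psi(\xi)\ge-Cn^{-1/3}$ for $|\xi|\le\lambda^2$, and $n\Delta_0\le\gamma_\psi(0)+Cn^{-1/3}$.*

(b) *If the estimator is in $\mathcal D^*$, then $\gamma_{\psi_w}(\xi)\ge-Cn^{-1/3}$ for every weight $w$ and $|\xi|\le\lambda^2$. Also, for some weight $w$,*
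$$n\inf_{f\in\mathcal F^*}\Delta_f\le\gamma_{\psi_w}(0)+C\lambda^{-2}.$$

(c) *If the estimator is in $\mathcal D$, then $n\Delta_0\le\gamma_{\psi_w}(0)+Cn^{-1/3}$ for $w\equiv1$.*

For the constructions, let $y_i=\log(l_i/n)$. Let $Q$ be either the identity on $\mathbb R^p$, in which case $k=q$, or the centering projection, in which case $k=q-1$. For a function $a$ on $[0,\infty)$ put

$$\hat\Sigma_a=\mathbf H\operatorname{diag}\big(d_il_i\,e^{-a(r)(Qy)_i}\big)\mathbf H^t,\qquad r=\sqrt{n/2}\,|Qy| .\tag{2.2}$$

When $Q$ is the centering projection, $\hat\Sigma_a$ is scale equivariant and $|\hat\Sigma_a|=|\hat\Sigma^{JS}|$, so (2.1) applies. Write

$$\mathcal Ra=2ka+2ra'-r^2a^2,\qquad [a]=(1+r)|a|+r|a'|,\qquad \gamma_a(\xi)=E_\xi[\mathcal Ra(|X|)].$$

By Stein's identity, $\gamma_a$ is the saving of $\{1-a(|X|)\}X$ in $\mathbb R^k$. The operator $\mathcal R$ is concave. For the cutoff $\tau(r)=(1-r/\sqrt n)_+$ it satisfies

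$$\mathcal R(\tau a)\ge\tau\,\mathcal Ra-2r|a|/\sqrt n\qquad(r<\sqrt n).\tag{2.3}$$

The next lemma converts dominance in the normal mean problem into exact dominance.

**LEMMA 2.** *There is $\varepsilon_p>0$, depending only on $p$, with the following property. Let $a=a_n$ be Lipschitz and zero for $r\ge\sqrt n$. Suppose that $[a]$ is bounded uniformly in $n$ and $r$, and that*

$$[a]\le\varepsilon_p/r,\qquad \mathcal Ra\ge-\varepsilon_p/(r\sqrt n)\qquad\text{for almost all } r\ge2\lambda.\tag{2.4}$$

*Then, for large $n$, the saving of $\hat\Sigma_a$ has the following properties.*

(a) *$n\Delta_0>E_0\big[\{\mathcal Ra(r)-Cn^{-1/2}\}1_{\{r\le2\lambda\}}\big]$ for every $\Sigma$.*

(b) *If $\gamma_a(\xi)\ge\lambda^{-10}$ for $|\xi|\le\lambda^2$, then $\Delta_0>0$ for every $\Sigma$, and $n\Delta_0\ge\gamma_a(0)-Cn^{-1/3}$ at $\Sigma=I$.*

**LEMMA 3.** *For $k\ge3$ and $\varepsilon>0$ there is $a_1\in C_c^\infty(0,\infty)$ such that $\gamma_{a_1}(0)\ge s_k-\varepsilon$ and $\gamma_{a_1}(\xi)\ge-\varepsilon(1+|\xi|)^{-2}$ for all $\xi$.*

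**THEOREM 1.** *For fixed $p\ge2$ and $m$, as $n\to\infty$,*

$$nM^{N}\to s_q,\qquad nM^{S}\to s_{q-1},\qquad nM^{G}\to s_{q-1}.$$

*Moreover, $s_q-s_{q-1}\ge5/8$.*

**PROOF.** For the upper bounds, take any sequence of estimators and parameter points. Lemma 1 gives maps $\psi_n$ on $\mathbb R^k$, with $k=q$ or $q-1$ as appropriate, such that $\liminf\gamma_{\psi_n}(\xi)\ge0$ for every $\xi$. Also, $n$ times the relevant saving is at most $\gamma_{\psi_n}(0)+o(1)$.

By the Cauchy–Schwarz inequality, $E_\xi|\psi_n|^2$ is bounded for each $\xi$. Any subsequence therefore has a further subsequence converging weakly in $L^2_{\rm loc}$ to some $\psi$, and hence weakly in $L^2$ of each law $N_k(\xi,I)$. Weak lower semicontinuity of the norm gives $\gamma_\psi(\xi)\ge\limsup\gamma_{\psi_n}(\xi)$ along this subsequence. Thus $\gamma_\psi\ge0$, and $\limsup\gamma_{\psi_n}(0)\le s_k$.

For the lower bounds, the case $k=2$ is settled by $\hat\Sigma^{JS}$ itself. Let $k\ge3$, take $a_1$ from Lemma 3, and put

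$$a=(1-\eta)a_1+\eta\,\tau(r)/(1+r^2)$$

for a small fixed $\eta>0$. We have

$$\mathcal R\Big(\frac1{1+r^2}\Big)=\frac{2k}{1+r^2}-\frac{5r^2}{(1+r^2)^2}\ge\frac1{1+r^2}.$$

For large $n$, $a_1$ vanishes on $r\ge2\lambda$. Hence (2.3) shows that (2.4) holds when $\eta$ is small in terms of $p$. Concavity gives

$$\gamma_a(\xi)\ge(1-\eta)\gamma_{a_1}(\xi)+c\eta(1+|\xi|)^{-2}-Cn^{-1/2}\qquad(|\xi|\le\lambda^2),$$

with $c$ depending only on $k$. Choose $\varepsilon=c\eta/2$ and apply Lemma 2(b), together with (2.1) when $k=q-1$. Letting $\eta\to0$ proves the three limits.

If $p=2$, then $s_3-s_2\ge1$. If $p\ge3$, put $\nu=q-2\ge4$. The estimator $(1-2\nu/|X|^2)_+X$ is minimax in $\mathbb R^q$ [Lehmann and Casella (1998), Section 5.5]. Its risk at the origin is

$$\frac{E(\chi^2_\nu-2\nu)_+^2}{\nu}\le\frac{E(\chi^2_\nu-\nu)^4}{16\nu^3}=\frac{3(\nu+4)}{4\nu^2}\le\frac38 .$$

So $s_q\ge q-3/8$, while $s_{q-1}\le q-1$. □

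For $p=2$, Theorem 1 says only that $nM^S$ and $nM^G$ tend to zero. To find the rate we need a bound on the total saving near a point.

**LEMMA 4.** *Let $p=2$, let the estimator be in $\mathcal D^*$, and let $\psi$ be the map in Lemma 1. Uniformly over estimators, points and weights,*

$$\int_{|\xi|\le\lambda^2}h_w(\xi)\,d\xi\le\frac{16\pi+o(1)}\lambda,\qquad \int_{|u|\le\lambda^2/2}e_w(u)\,du\le\frac{16\pi+o(1)}\lambda .$$

It remains to see how sharply this total can be concentrated. Write $\widehat H(\zeta)=\int e^{-i\zeta\cdot u}H(u)\,du$. We use the following theorem of Siegel (1935); see also Kolountzakis and Révész (2003). *If $H\ge0$ is continuous and integrable on $\mathbb R^2$ and $\widehat H$ vanishes outside the unit disc, then*

$$H(0)\le\frac1{16\pi}\int H .\tag{2.5}$$

**THEOREM 2.** *For $p=2$ and fixed $m$, as $n\to\infty$,*

$$M^{S}\sim M^{G}\sim\frac{\log\log n}{n\log n}.$$

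**PROOF.** *Upper bound.* By Lemma 1(b) and (c), it suffices to show that, for estimators in $\mathcal D^*$ and all weights,

$$h_w(0)\le\{1+o(1)\}\lambda^{-1}\log\lambda .\tag{2.6}$$

Define $g$ in the same way as $h_w$, but with $\psi_w$ replaced by $\psi_*=\psi_w1_{\{|u|\le\lambda^2/2\}}$. Then $g=h_w+O(n^{-1})$ on $|\xi|\le\lambda^2/4$, and

$$|\widehat g(\zeta)|\le2|\zeta|e^{-|\zeta|^2/2}|\widehat{\psi_*}(\zeta)| .$$

Lemma 4 gives $\|\psi_*\|_2\le C\lambda^{-1/2}$. Fix $\eta>0$ and let $\Lambda_0^2=(1+\eta)\log\lambda$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\widehat g\|_1\le C\lambda^{-1/2},\qquad \int_{|\zeta|>\Lambda_0}|\widehat g|\le C\lambda^{-1/2}\Lambda_0e^{-\Lambda_0^2/2}=o(\lambda^{-1}).$$

Take a smooth $\vartheta$ supported in the disc of radius $1/4$, with $0\le\vartheta\le1=\vartheta(0)$, and put $g_1(\xi)=\vartheta(\xi/\lambda^2)g(\xi)$. The Fourier transform of $\vartheta(\cdot/\lambda^2)$ has bounded $L^1$ norm, of which $O(\lambda^{-2})$ lies outside the unit disc. With $\Lambda=\Lambda_0+1$, it follows that $\int_{|\zeta|>\Lambda}|\widehat{g_1}|=o(\lambda^{-1})$.

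Now rescale:

$$H_n(u)=\frac{\lambda}{16\pi\Lambda^2}\,g_1(u/\Lambda).$$

By Lemma 1(b), $h_w\ge-Cn^{-1/3}$ on $|\xi|\le\lambda^2$. Together with Lemma 4, this yields

$$\int H_n^-\to0,\qquad \int H_n^+\le1+o(1),\qquad \int_{|\zeta|>1}|\widehat{H_n}|\to0 .$$

The functions $\widehat{H_n}$ are uniformly bounded, so any subsequence has a further subsequence converging weakly in $L^2$ of the unit disc. By Fourier inversion, $H_n$ then converges pointwise to a continuous $H$ whose transform vanishes outside that disc. Fatou's lemma gives $H\ge0$ and $\int H\le1$. By (2.5), $\limsup H_n(0)\le1/(16\pi)$. Thus $h_w(0)\le\{1+o(1)\}\Lambda^2/\lambda$, and (2.6) follows because $\eta$ is arbitrary.

*Lower bound.* We use (2.2) with the centering projection, so $k=2$. For $a=\mu(r)/r^2$,

$$\mathcal Ra=2\mu'/r-\mu^2/r^2 .$$

We first construct an estimator that nearly attains the total in Lemma 4. Fix a small $\eta>0$. For $r\le\sqrt n$ put

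$$\beta(r)=(1-2\eta)(1-e^{-r^2})+\frac{\eta r^2}{1+r^2},\qquad \ell(r)=\sqrt\lambda+\log\frac{\sqrt n}{\max(r,1)},\qquad a_0=\frac{2\tau\beta}{r^2\ell},$$

and let $a_0=0$ for $r>\sqrt n$. Then $[a_0]\le C/\{\ell(r)(1+r)\}$ and

$$\mathcal R\Big(\frac{2\beta}{r^2\ell}\Big)=\frac{4\beta'}{r\ell}+\frac{4\beta}{r^2\ell^2}\big(1_{\{r>1\}}-\beta\big).$$

The last term is positive for $r>1$ and is $O(\lambda^{-2})$ for $r\le1$. Since $\ell\ge\sqrt\lambda$, (2.3) shows that $a_0$ satisfies (2.4). Since $\ell\sim\lambda/2$ uniformly on $r\le2\lambda^2$, we also have, for large $n$,

$$\mathcal Ra_0\ge\frac{16}\lambda\Big\{(1-3\eta)e^{-r^2}+\frac{\eta}{2(1+r^2)^2}\Big\}\qquad(r\le2\lambda^2).\tag{2.7}$$

Next we concentrate this saving at the origin. Choose a radial probability density $H$ such that $\widehat H$ is smooth and supported in the unit disc, and $H(0)\ge(1-\eta)/(16\pi)$. To obtain one, approximate the indicator of the disc of radius $1/2$ from inside by a smooth radial function, square its inverse transform, and normalize.

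Now let $\Lambda^2=(1-\eta)\log\lambda$, and define the radial function $F$ by

$$\widehat F(\zeta)=\widehat H(\zeta/\Lambda)e^{|\zeta|^2/2}.$$

Then $\int F=1$ and

$$E_\xi[F(X)]=\Lambda^2H(\Lambda\xi)\ge0 .\tag{2.8}$$

Bounding the derivatives of $\widehat F$ up to order eight gives $|F(r)|\le C\Lambda^{10}e^{\Lambda^2/2}(1+r)^{-8}$. Put

$$K=16\pi(1-3\eta)/\lambda,\qquad F_1=K\big(F-\pi^{-1}e^{-r^2}\big).$$

Then $\int_0^\infty F_1(s)s\,ds=0$ and $|F_1|\le o(\lambda^{-1/2})(1+r)^{-8}$.

Let $\vartheta_1$ be smooth, equal to $1$ on $[0,1]$ and equal to $0$ on $[2,\infty)$. Define

$$a=a_0+a_2,\qquad a_2(r)=\frac{\vartheta_1(r/\lambda)}{2r^2}\int_0^rF_1(s)s\,ds .$$

The two properties of $F_1$ imply that $|a_2|+r|a_2'|\le o(\lambda^{-1/2})(1+r)^{-8}$. Also, $4a_2+2ra_2'=F_1$ for $r\le\lambda$. Hence, uniformly in $r$,

$$\mathcal Ra=\mathcal Ra_0+(4a_2+2ra_2')-r^2a_2(a_2+2a_0)=\mathcal Ra_0+F_1+o(\lambda^{-1})(1+r)^{-4}.$$

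By (2.7), $\mathcal Ra\ge KF+4\eta\lambda^{-1}(1+r^2)^{-2}$ on $r\le2\lambda^2$. For $|\xi|\le\lambda^2$, the event $|X|>2\lambda^2$ has probability at most $e^{-\lambda^4/2}$. Thus (2.8) gives

$$\gamma_a(\xi)\ge K\Lambda^2H(\Lambda\xi)+c\eta\lambda^{-9}\qquad(|\xi|\le\lambda^2).$$

Since $a=a_0$ on $r\ge2\lambda$, Lemma 2(b) applies. By (2.1), $\hat\Sigma_a$ dominates $\hat\Sigma^{JS}$ for every $f\in\mathcal F$, and at $\Sigma=I$,

$$\frac{n\Delta_f}{\kappa_f}\ge(1-3\eta)(1-\eta)^2\,\frac{\log\lambda}\lambda-Cn^{-1/3}.$$

Letting $\eta\to0$ completes the proof. □

When the target is the covariance matrix, the saving in (2.7) can instead be spent on shrinking the overall scale. Under normality this gives a saving of larger order.

**THEOREM 3.** *For $p=2$ and fixed $m$, as $n\to\infty$,*

$$M^{C}\sim\frac4n\sqrt{\frac{2}{\pi\log n}} .$$

**PROOF.** *Upper bound.* Let $U\sim N_2(0,I)$ be independent of $Z$. By Lemma 1(a), and by (2.6) with $w\equiv1$,

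$$n\Delta_0\le2E|Z\,b(U,Z)|+O(\lambda^{-1}\log\lambda).$$

Now take the weight $w(z)=c_n^{-1}\min\{\max(|z|,\lambda^{-1}),\lambda\}$, whose normalizing constant $c_n$ tends to $\sqrt{2/\pi}$. Since $|b|\le\lambda$, the regions $|Z|>\lambda$ and $|U|>\lambda^2/2$ contribute $O(n^{-1})$. The Cauchy–Schwarz inequality, the equality $\int\phi_2^2=1/(4\pi)$ and Lemma 4 give

$$E|Zb|\le c_n\int_{|u|\le\lambda^2/2}\phi_2\sqrt{e_w}\,du+O(n^{-1})\le\{1+o(1)\}\sqrt{\frac2\pi}\,\sqrt{\frac1{4\pi}\cdot\frac{16\pi}\lambda}.$$

This is the required bound.

*Lower bound.* With $a_0$ as above, let $\hat\Sigma=(1+j)\hat\Sigma_{a_0}$, where

$$j=-4\sqrt{\frac{1-4\eta}{n\lambda}}\;e^{-r^2/2}\,1_{\{r\le\lambda\}}\operatorname{sign}(\operatorname{tr}S-2n).$$

The loss of $\hat\Sigma$ minus that of $\hat\Sigma_{a_0}$ is

$$j(\operatorname{tr}\hat\Sigma_{a_0}\Sigma^{-1}-2)+2\{j-\log(1+j)\}.$$

On $r\le\lambda$, the eigenvalues in (2.2) are those of $S/n$ multiplied by $1+O(\lambda^{-1}n^{-1/2})$. Hence $\operatorname{tr}\hat\Sigma_{a_0}\Sigma^{-1}=2\rho\{1+O(\lambda^{-1}n^{-1/2})\}$ there.

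Let $f\in\mathcal F^*$. Then $E_f[\rho]=1$, and $r$ is a function of $S/\rho$. So $n$ times the risk difference is at most

$$2nE_f[j(\rho-1)]+E_0\Big[\Big\{\frac{16(1-4\eta)+o(1)}\lambda e^{-r^2}+C\lambda^{-3/2}e^{-r^2/2}\Big\}1_{\{r\le\lambda\}}\Big].$$

By (2.7), Lemma 2(a) and (2.1), the second term is less than $n$ times the saving of $\hat\Sigma_{a_0}$ for large $n$. Therefore the saving of $\hat\Sigma$ satisfies

$$\Delta_f>-2E_f[j(\rho-1)]\qquad\text{for all }\Sigma\text{ and }f\in\mathcal F^* .$$

Given $S/\rho$, the variable $j$ is nonincreasing in $\rho$, and $\rho$ has mean one. The right side is thus nonnegative, and $\hat\Sigma$ dominates $\hat\Sigma^{JS}$ throughout $\mathcal F^*$.

Under normality with $\Sigma=I$, we have $\operatorname{tr}S=2n\rho\sim\chi^2_{2n}$. Hence $\sqrt n\,E|\rho-1|\to\sqrt{2/\pi}$, while $E[e^{-r^2/2}]\to1/2$. It follows that

$$n\Delta_0\ge\{1+o(1)\}\,4\sqrt{\frac{2(1-4\eta)}{\pi\lambda}} .$$

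Let $\eta\to0$. □

Theorem 2 also has a consequence within normal theory. By (2.1), every scale equivariant estimator $\hat\Sigma(S)$ in $\mathcal D_0$ lies in $\mathcal D^*$ and has the same saving throughout $\mathcal F^*$. So for $p=2$, the largest saving of such a minimax estimator is asymptotic to $(\log\log n)/(n\log n)$. In particular, if a scale equivariant $\hat\Sigma(S)$ saves a fixed fraction of the risk at $\Sigma=I$, then for large $n$ it is worse than $S/n$ somewhere. This accords with the bivariate numerical comparisons of Sugiura and Ishibayashi (1997), in which the reference prior Bayes estimator does well near $I$ but is not minimax.

We have not determined the limit of $nM^C$ for $p\ge3$; by Theorem 1 its limit points lie in $[s_{q-1},s_q]$. Our estimators dominate $\hat\Sigma^{JS}$ for all sufficiently large $n$, but we do not claim that they dominate the Stein–Dey–Srinivasan estimator.

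## APPENDIX

Expectations without a subscript $f$ are taken under normality. We first record two standard facts.

With respect to the invariant measure $|W|^{-(p+1)/2}dW$, the density of $W$ is proportional to $\exp\{-NL(W,\Sigma)/2\}$. By Laplace's method, $E\exp\{NL(W,\Sigma)/4\}$ is bounded for large $N$. Let $\Omega$ be the largest absolute value of the logarithms of the eigenvalues of $\Sigma^{-1}W$. Markov's inequality gives

$$P(\Omega>s)\le C\exp\{-cN\min(s,s^2)\}.\tag{A.1}$$

In particular, the event $\mathcal E=\{\|\Sigma^{-1/2}W\Sigma^{-1/2}-I\|\le\lambda/(10\sqrt N)\}$ has probability $1-O(e^{-c\lambda^2})$. Here $\|\cdot\|$ is the Frobenius norm.

Next put $X=\sqrt{N/2}\,\log W$ and $\xi=\sqrt{N/2}\,\log\Sigma$, and suppose that $|\xi|\le\lambda^2$. On $\mathcal E$, Taylor expansion gives

$$\sqrt{N/2}\,(\Sigma^{-1}W-I)=X-\xi+O(\lambda^4N^{-1/2}),\qquad NL(W,\Sigma)=|X-\xi|^2+O(\lambda^6N^{-1/2}).\tag{A.2}$$

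On this event, the invariant measure is proportional to $\{1+O(\lambda^4/N)\}\,dX$. Hence the law of $X$ is within $O(\lambda^6N^{-1/2})$ of $N_q(\xi,I)$ in total variation. The same facts hold with $(n,S/n)$ in place of $(N,W)$.

**PROOF OF LEMMA 1.** The estimator $S/n$ is equivariant, and $\hat\Sigma^{JS}$ has constant risk. We may therefore take the given point to have $\Sigma=I$. Keep $\theta$ fixed at its given value. Then $W$ is sufficient for $(\Sigma,f)$, and by convexity we may replace the estimator by its conditional expectation $\delta(W)$.

*Step 1: conditioning on the radius.* Fix any $\Sigma$. The conditional law of the data given $t=s$ does not depend on $f$. Put

$$A(s)=p-E[\operatorname{tr}\delta(s\Sigma)^{-1}\mid t=s],\qquad B(s)=E[\log|\delta|-\log|S/n|\mid t=s].$$

These functions are locally integrable because $\delta$ has finite normal risk.

Let $t$ be uniform on $[s-\varepsilon,s+\varepsilon]$. For each $v>0$, the resulting law of the data is an ECD with scale matrix $v\Sigma$ and $\kappa_f=s/v$. Under this ECD the risk of $S/n$ minus that of $\delta$ is $E_f[(t/v)A(t)+B(t)]$. Let $\varepsilon\to0$ at a Lebesgue point $s$. Taking $v=s$ for $\mathcal D^*$, and all $v>0$ for $\mathcal D$, we obtain almost everywhere

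$$A+B\ge0\ \text{ in the case of }\mathcal D^*,\qquad A\ge0,\ B\ge0\ \text{ in the case of }\mathcal D.\tag{A.3}$$

Moreover,

$$(A+B)(t)=E[L(S/n,t\Sigma)-L(\delta,t\Sigma)\mid t]\le C/N .$$

Replacing $S/n$ by $W$, here or in any risk $R_f$, changes the value by the constant $E\log|W|-E\log|S/n|=O(N^{-2})$.

*Step 2: truncation.* Let $\tilde\delta=\delta$ if $\|W^{-1/2}\delta W^{-1/2}-I\|\le\lambda/\sqrt N$, and let $\tilde\delta=W$ otherwise. On $\mathcal E$, any matrix with smaller loss than $W$ for the target $\Sigma$, or for the target $t\Sigma$, satisfies this inequality when $N$ is large. So truncation does not increase either loss on $\mathcal E$. Off $\mathcal E$, it increases the loss by at most the loss of $W$, which contributes $O(e^{-c\lambda^2})$ in expectation.

Define

$$\Phi=W^{-1/2}\tilde\delta W^{-1/2}-I,\qquad \Psi=W^{-1/2}\Phi W^{1/2},\qquad \psi(X)=\sqrt{N/2}\,\Phi .$$

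Then $|\psi|\le\lambda$ and $NL(\tilde\delta,W)=\{1+O(\lambda N^{-1/2})\}|\psi|^2$. For every $v>0$, direct calculation gives

$$L(W,v\Sigma)-L(\tilde\delta,v\Sigma)=-L(\tilde\delta,W)-v^{-1}\operatorname{tr}\Psi^\circ\Sigma^{-1}W-(t/v-1)\operatorname{tr}\Psi .\tag{A.4}$$

Take $v=1$ and $|\xi|\le\lambda^2$. By (A.2), $N$ times the expectation of (A.4) is $\gamma_\psi(\xi)+O(N^{-1/3})$. This proves (a).

*Step 3: removing the scale.* For a weight $w$, put

$$T=\sqrt{Np/2}\,(t-1),\qquad \tilde w=w(T)-\sqrt{2/(Np)}\,w'(T).$$

Then $\tilde w=\{1+O(\lambda^2N^{-1/2})\}w(T)>0$. For $|\Sigma|=1$ define

$$\tilde h(\Sigma)=-NE[\tilde w\operatorname{tr}\Psi^\circ\Sigma^{-1}W],\qquad \tilde e(\Sigma)=NE[t\tilde wL(\tilde\delta,W)].$$

Take $v=t$ in (A.4), so that its last term vanishes, and multiply by $Nt\tilde w$. For an estimator in $\mathcal D^*$, Steps 1 and 2 give, for every such $\Sigma$,

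$$\tilde h-\tilde e\ge NE[t\tilde w\,(A+B)(t)]-C/N\ge-C/N .\tag{A.5}$$

If also $|\xi|\le\lambda^2$, then on $\mathcal E$ the variable $T$ differs from the last coordinate of $X$ by $O(\lambda^4N^{-1/2})$. Thus (A.2) yields

$$\tilde h=h_w(\xi)+O(N^{-1/3}),\qquad \tilde e=(e_w*\phi_{q-1})(\xi)+O(N^{-1/3}).\tag{A.6}$$

Since $e_w\ge|\psi_w|^2$, we obtain $\tilde h-\tilde e\le\gamma_{\psi_w}(\xi)+O(N^{-1/3})$. With (A.5), this proves the first part of (b).

For (c), take $\Sigma=I$ and $w\equiv1$. By Step 1, $0\le B\le C/N$, and so

$$\Delta_0\le E[tA(t)+B(t)]\le E[t(A+B)(t)]+CN^{-3/2}.$$

Now apply (A.5) and (A.6).

For the second part of (b), take the weight $w(z)\propto e^{-\lambda|z-z_0|}$. By the normal approximation, $E[Tw(T)]$ has opposite signs at $z_0=\pm1/\lambda$. Choose $z_0$ between these values so that it vanishes. Reweighting the normal law by $w(T)/E[w(T)]$ then gives a generator $f\in\mathcal F^*$. Using (A.4) with $v=1$ and $\Sigma=I$, and writing $(U,Z)\sim N_q(0,I)$, we get

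$$\begin{aligned}
N\Delta_f&\le E\big[w(Z)\{-2\psi^\circ\cdot U-|\psi^\circ|^2-2bZ-b^2\}\big]+CN^{-1/3}\\
&\le\gamma_{\psi_w}(0)+E[w(Z)Z^2]+CN^{-1/3}.
\end{aligned}$$

Finally, $E[w(Z)Z^2]=O(\lambda^{-2})$. □

**PROOF OF LEMMA 2.** Let $\mathbf h_i$ be the $i$th column of $\mathbf H$, and put $v_i=l_i\mathbf h_i^t\Sigma^{-1}\mathbf h_i$. On $y_1>\dots>y_p$, the density of $(y,\mathbf H)$ is proportional to

$$\omega(y)\exp\sum_i\Big(\frac{y_i}{2d_i}-\frac{v_i}2\Big),\qquad \omega(y)=\prod_{i<j}(1-e^{y_j-y_i}).$$

This density vanishes on the boundary, and $\partial v_i/\partial y_i=v_i$. Integration by parts gives, for bounded Lipschitz $g(y)$,

$$E[gv_i]=E\big[g\,(d_i^{-1}+2\partial_i\log\omega)+2\partial_ig\big].$$

This is the identity of Stein (1977) and Haff (1979) in eigenvalue form.

Put $\varphi=-a(r)Qy$. Since $E\operatorname{tr}\hat\Sigma^{JS}\Sigma^{-1}=p$, the identity gives $\Delta_0=E[\mathcal G]$, where

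$$\mathcal G=-\sum_i(e^{\varphi_i}-1-\varphi_i)-2\sum_id_ie^{\varphi_i}\partial_i\varphi_i-2\sum_{i<j}\frac{d_ie^{\varphi_i}-d_je^{\varphi_j}}{e^{y_i-y_j}-1}.\tag{A.7}$$

For $a=0$, which is the Stein–Dey–Srinivasan estimator, this reduces to

$$G=2\sum_{i<j}\frac{d_j-d_i}{e^{y_i-y_j}-1}>0 .$$

Because $y_i-y_j\le2r/\sqrt n$, we have $nG\ge c/(r\sqrt n)$ for $r\le\sqrt n$.

We now expand (A.7). Note that

$$|\varphi|=\sqrt{2/n}\,r|a|,\qquad |\partial_i\varphi_i|\le[a],\qquad nd_ie^{\varphi_i}=1+O(n^{-1/2}).$$

After multiplication by $n$, the first two terms of (A.7) are $-r^2a^2$ and $2(a\operatorname{tr}Q+ra')$, up to $O([a]n^{-1/2})$. In the third term, write the numerator as $(d_i-d_j)e^{\varphi_j}+d_i(e^{\varphi_i}-e^{\varphi_j})$ and use $\varphi_i-\varphi_j=-a(r)(y_i-y_j)$. This term then contributes

$$\{1+O(n^{-1/2})\}nG+p(p-1)a+O([a]n^{-1/2}).$$

Since $k=\operatorname{tr}Q+p(p-1)/2$, we conclude that

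$$n\mathcal G\ge(1-Cn^{-1/2})nG+\mathcal Ra-C[a]n^{-1/2}.$$

At points where $[a]\le1$, the constant here depends only on $p$. Hence, if $\varepsilon_p$ is small enough, (2.4) gives

$$n\mathcal G\ge\tfrac12nG+\begin{cases}\mathcal Ra-Cn^{-1/2},&r\le2\lambda,\\ (\mathcal Ra)_+,&r>2\lambda.\end{cases}\tag{A.8}$$

This proves (a).

For (b), we may assume $|\Sigma|=1$ when $Q$ is the centering projection. Let $\sigma$ be the vector of ordered logarithmic eigenvalues of $\Sigma$, and put $\xi=\sqrt{n/2}\,\log\Sigma$. If $|\xi|\le\lambda^2$, then (A.8) and the normal approximation give

$$n\Delta_0\ge\gamma_a(\xi)-Cn^{-1/3}>0 .$$

Suppose instead that $|\xi|>\lambda^2$. By the Courant–Fischer theorem, $\max_i|y_i-\sigma_i|\le\Omega$, with $\Omega$ defined from $S/n$. So $r\le2\lambda$ forces $\Omega\ge|\sigma|/(2\sqrt p)$. By (A.1), for large $n$,

$$P(r\le2\lambda)\le n^{-10}e^{-2|\sigma|}.$$

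Restricting to the event $\Omega\le1$ shows that $E[G]\ge cn^{-2}e^{-2|\sigma|}$. Thus (A.8) gives $n\Delta_0\ge\frac12nE[G]-CP(r\le2\lambda)>0$. □

**PROOF OF LEMMA 3.** Fix $0<\eta<1/2$, and choose $\psi$ with $\gamma_\psi\ge0$ and $\gamma_\psi(0)\ge s_k-\eta$. Since $\gamma_\psi$ is concave in $\psi$, averaging over the orthogonal group allows us to assume that $\psi(u)=-a(|u|)u$.

Write $\|\psi\|_\xi^2=E_\xi|\psi|^2$. From $\gamma_\psi\ge0$ we get $\|\psi\|_\xi^2\le4k$ for all $\xi$. The integrals of $|\psi|^2$ over unit balls are therefore uniformly bounded, and $E_\xi[|X-\xi|^j|\psi|^2]\le C_j$ for every $j\ge0$.

For a small $\varepsilon_1>0$, let

$$\chi(u)=\{1-\varepsilon_1\log(1+|u|)\}_+,\qquad \psi_1=(1-\eta)\chi^2\psi .$$

Fix $\xi$ and put $\varepsilon_\xi=\varepsilon_1/(1+|\xi|)$ and $D=|X-\xi|(1+|X-\xi|)$. Then $|\chi(X)-\chi(\xi)|\le\varepsilon_\xi D$. Hence $\psi_1=\alpha\psi+\psi_2$, where

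$$\alpha=(1-\eta)\chi(\xi)^2,\qquad |\psi_2|\le\{2\chi(\xi)\varepsilon_\xi D+\varepsilon_\xi^2D^2\}|\psi| .$$

Expanding and applying the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
\gamma_{\psi_1}(\xi)&=\alpha\gamma_\psi(\xi)+\alpha(1-\alpha)\|\psi\|_\xi^2-2E_\xi[\psi_2\cdot(X-\xi+\alpha\psi)]-\|\psi_2\|_\xi^2\\
&\ge\alpha\gamma_\psi(\xi)+\tfrac12\eta\,\chi(\xi)^2\|\psi\|_\xi^2-C\varepsilon_\xi\chi(\xi)\|\psi\|_\xi-C\varepsilon_\xi^2\\
&\ge\alpha\gamma_\psi(\xi)-C\varepsilon_\xi^2/\eta .
\end{aligned}$$

The map $\psi_1$ has compact support. Approximate it in $L^2(\mathbb R^k)$ by maps $-a_1(|u|)u$, with $a_1\in C_c^\infty(0,\infty)$ supported in a fixed bounded interval. Because the normal density decays rapidly, this changes the saving by $o(1)(1+|\xi|)^{-2}$, uniformly in $\xi$. The lemma follows on choosing first $\eta$, then $\varepsilon_1$, and then the approximation. □

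**PROOF OF LEMMA 4.** Give $\{\Sigma:|\Sigma|=1\}$ the invariant metric $(N/2)\operatorname{tr}(\Sigma^{-1}d\Sigma)^2$. This is a hyperbolic plane of curvature $-1/N$, and $\xi=\sqrt{N/2}\,\log\Sigma$ gives normal coordinates at $I$. Its area element is $dV=\{1+o(1)\}\,d\xi$, uniformly on $|\xi|\le\sqrt N/\lambda$.

Let $\chi=1$ on $|\xi|\le\lambda^2$, let $\chi=0$ on $|\xi|\ge\sqrt N/\lambda$, and let $\chi$ be linear in $\log|\xi|$ in between. Then

$$\int|\nabla\chi|^2\,dV=\frac{2\pi+o(1)}{\log(\sqrt N/\lambda^3)}=\frac{4\pi+o(1)}\lambda,\qquad \int\chi^2\,dV\le\frac{CN}{\lambda^2}.\tag{A.9}$$

For fixed $W$, let $Y$ be the vector field generating the flow

$$\Sigma\mapsto(e^{s\Psi^\circ/2})^t\,\Sigma\,e^{s\Psi^\circ/2}.$$

Since $\Psi^\circ$ is traceless, this flow consists of isometries of the plane. Also, $Yt=-\frac12\operatorname{tr}\Psi^\circ\Sigma^{-1}W$. On the plane, the density of $W$ depends on $\Sigma$ only through $e^{-Nt}$, and

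$$Y\{w(T)e^{-Nt}\}=\tfrac N2\,\tilde w\,e^{-Nt}\operatorname{tr}\Psi^\circ\Sigma^{-1}W .$$

Integrating by parts in $\Sigma$, and then integrating over $W$, we obtain the exact identity

$$\int\tilde h\chi^2\,dV=4\int\chi\,E[w(T)\,Y\chi]\,dV .\tag{A.10}$$

The length of $Y$ at $\Sigma$ is at most

$$\sqrt{N/2}\,\|\Sigma^{1/2}W^{-1/2}\Phi^\circ W^{1/2}\Sigma^{-1/2}\|\le e^{\Omega}|\psi| .$$

By the Cauchy–Schwarz inequality and (A.1), uniformly in $\Sigma$,

$$E[w(T)|Y|]\le\{E[t\,w(T)|\psi|^2]\}^{1/2}\{E[t^{-1}w(T)e^{2\Omega}]\}^{1/2}=\{1+o(1)\}\sqrt{\tilde e}.$$

Since $\nabla\chi=0$ on $|\xi|<\lambda^2$, (A.10) gives

$$\int\tilde h\chi^2\,dV\le\int_{|\xi|>\lambda^2}\tilde e\chi^2\,dV+\{4+o(1)\}\int|\nabla\chi|^2\,dV .$$

By (A.5), $\tilde e\le\tilde h+C/N$ everywhere. Inserting this bound and (A.9), we find

$$\int_{|\xi|\le\lambda^2}\tilde h\,dV\le\frac{16\pi+o(1)}\lambda .$$

By (A.5) again, the same bound holds for $\tilde e$. As $\tilde h\ge-C/N$ and $\tilde e\ge0$, we may replace $dV$ by $d\xi$ in both. The two assertions now follow from (A.6), because $\int_{|\xi|\le\lambda^2}\phi_2(u-\xi)\,d\xi=1-o(1)$ uniformly for $|u|\le\lambda^2/2$. □

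## REFERENCES

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CANU, S. and FOURDRINIER, D. (2017). Unbiased risk estimates for matrix estimation in the elliptical case. *J. Multivariate Anal.* **158** 60–72.

CELLIER, D., FOURDRINIER, D. and ROBERT, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.* **29** 39–52.

DEY, D. K. and SRINIVASAN, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* **13** 1581–1591.

HADDOUCHE, A. M., FOURDRINIER, D. and MEZOUED, F. (2020). Covariance matrix estimation under data-based loss. arXiv:2012.11920.

HAFF, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

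KOLOUNTZAKIS, M. N. and RÉVÉSZ, SZ. GY. (2003). On a problem of Turán about positive definite functions. *Proc. Amer. Math. Soc.* **131** 3423–3430.

KUBOKAWA, T. and SRIVASTAVA, M. S. (1999). Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. *Ann. Statist.* **27** 600–609.

LEHMANN, E. L. and CASELLA, G. (1998). *Theory of Point Estimation*, 2nd ed. Springer, New York.

PERRON, F. (1992). Minimax estimators of a covariance matrix. *J. Multivariate Anal.* **43** 16–28.

SHEENA, Y. and TAKEMURA, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.* **41** 117–131.

SIEGEL, C. L. (1935). Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem. *Acta Math.* **65** 307–323.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

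STEIN, C. (1977). Lectures on the theory of estimation of many parameters. *Zap. Nauchn. Sem. LOMI* **74** 4–65. (In Russian.)

SUGIURA, N. and ISHIBAYASHI, H. (1997). Reference prior Bayes estimator for bivariate normal covariance matrix with risk comparison. *Comm. Statist. Theory Methods* **26** 2203–2221.

TAKEMURA, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.* **8** 367–376.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
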